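\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of maximum-likelihood consistency\\
for dynamic and multi-layer block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated observations of a network can reveal its class structure even when the number of nodes stays fixed.
Han, Xu, and Airoldi showed that the maximum-likelihood estimate (MLE) of the classes in the multi-graph stochastic block model is consistent as the number of layers grows, provided that the smallest class is large enough.
We give a self-contained proof of their theorem in about one page.
It uses Jensen's inequality, the bound $\log u\le u-1$, and the strong law of large numbers.
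The proof also gives a stronger statement.
With $K$ classes and row separation $\delta$, it suffices that every class have more than $1+K(K+1)/(2\delta)$ nodes, and the connection probabilities need not be bounded away from $0$ and $1$.
\end{abstract}

\section{Introduction}

Network data often come as a \emph{multi-graph}: a sequence of graphs, called layers, on one set of nodes.
A layer may record a period of time or a type of relation.
In the multi-graph stochastic block model (SBM) of \citet{holland}, each node keeps its class in all layers, while each layer has its own matrix of connection probabilities.

The main result of \citet[Theorem 2]{han} is that maximum likelihood recovers the classes when the number of nodes $N$ is fixed and the number of layers $T$ tends to infinity.
The difficulty is that every layer brings new unknown parameters.
Fitting them inflates the likelihood by an amount that depends on the candidate labels, and this bias does not average out over the layers.
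The original proof computes the bias asymptotically and shows that its leading term is the same for all candidates with large classes.
Candidates with small classes need a further argument.

In this paper we observe that the bias need not be computed at all.
It lies between $0$ and $1$ in every block, whatever the size of the block and whatever mixture of probabilities it contains.
On the other hand, placing just two nodes of different classes together incurs a loss proportional to the size of a whole class.
Comparing these two quantities proves the theorem for all candidates at once.

We describe the model in Section~\ref{sec:model}, state the theorem and its two lemmas in Section~\ref{sec:est}, and evaluate the resulting size condition in Section~\ref{sec:num}.
The complete proof is in Appendix~\ref{sec:proof}.

\section{Related work}

For a single network with $N\to\infty$, the profile likelihood was analyzed by \citet{bickel} and \citet{choi}.
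The latter bound the expected loss of a wrong labeling by matching nodes of different true classes, refining the partition of node pairs accordingly, and showing that refinement increases the expected likelihood.

The proof of \citet{han} imports that bound.
It then expands the expected entropy of a binomial proportion, using a Taylor formula with fourth-order remainder, third and fourth moments, and a Chernoff bound near $0$ and $1$.
The expansion is summed over blocks when all candidate classes are large, and small classes are treated separately.
We keep their overall plan, which is to compare expectations in one layer and then average over layers.
We know of no other proof of their theorem.

Both of our lemmas have antecedents.
Lemma~\ref{lem:bias} bounds a Kullback--Leibler divergence by a $\chi^2$ divergence, a standard way to control the bias of the plug-in entropy estimate \citep{paninski}.
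We apply it to trials with unequal success probabilities, and it replaces the expansion, the truncation, and the distinction between large and small classes.
The idea in Lemma~\ref{lem:gap} of comparing the edges of two wrongly grouped nodes is due to \citet{choi}.
Here one such pair is enough, so no matching is needed.

Later work on multi-layer models mostly concerns other regimes or other estimators.
These include least squares \citep{lei2020}, spectral methods \citep{paul2020,lei2023}, and Bayesian methods \citep{alaluusua}.
\citet{paul2016} study the MLE when $N$ also grows.
They control overfitting by counting the possible block totals, at a cost of $(K^2+K)\log(N/K+1)$ per layer.
Used here, that bound would give a class-size condition that grows with $N$.

\section{Multi-graph stochastic block model}
\label{sec:model}

Fix $N$ nodes, a known number of classes $K\ge2$, and true labels $c\in\{1,\dots,K\}^N$.
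Let $m\ge1$ be the size of the smallest of the $K$ true classes.
Layer $t=1,2,\dots$ has an unknown symmetric matrix $P^t\in[0,1]^{K\times K}$.
For each unordered pair $e=\{i,j\}$ of distinct nodes we observe
\[
G^t_{ij}\sim\text{Bern}(\Phi^t_{ij}),\qquad \Phi^t_{ij}=P^t_{c_ic_j},
\]
independently over pairs and layers.
We treat $c$ and the matrices $P^t$ as fixed; if they are random, we condition on them.

A \emph{labeling} is any $z\in\{1,\dots,K\}^N$, and its classes may be small or empty.
We call $z$ \emph{correct} if it equals $c$ up to a permutation of the $K$ labels, and \emph{wrong} otherwise.

\section{Consistency of the maximum-likelihood estimate}
\label{sec:est}

A labeling $z$ partitions the pairs $\{i,j\}$ into nonempty \emph{blocks} according to the unordered pair of labels $\{z_i,z_j\}$.
There are at most $K(K+1)/2$ blocks.
For $p,q\in[0,1]$, with $0\log0=0$, put
\[
\sigma(p)=p\log p+(1-p)\log(1-p),\qquad
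J(p,q)=\sigma(p)+\sigma(q)-2\sigma\Big(\frac{p+q}{2}\Big).
\]
The function $\sigma$ is convex with values in $[-\log2,0]$.
In particular $J\ge0$.
For an array $x=(x_e)$ with entries in $[0,1]$, define
\[
F_z(x)=\sum_{\text{blocks }B\text{ of }z}|B|\;\sigma\Big(\frac1{|B|}\sum_{e\in B}x_e\Big).
\]
Maximizing the log-likelihood of layer $t$ over the connection probabilities gives the profile log-likelihood $f^t(z)=F_z(G^t)$.
An MLE is any labeling that maximizes $\sum_{t=1}^Tf^t(z)$.

\begin{theorem}
\label{thm:main}
Let
\[
\delta=\inf_t\,\min_{k\ne l}\,\max_a\,J(P^t_{ka},P^t_{la}).
\]
If $\delta>0$ and
\begin{equation}
m>1+\frac{K(K+1)}{2\delta},
\label{eq:size}
\end{equation}
then almost surely, for all sufficiently large $T$, every MLE is correct.
\end{theorem}

This contains Theorem 2 of \citet{han}, which has the same estimator, separation $\delta$, and conclusion.
That theorem asks that $m$ be sufficiently large, and assumes in addition that $C_0=\inf_{t,k,l}\min(P^t_{kl},1-P^t_{kl})$ is positive.

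The proof compares $F_z(G^t)$ with its noiseless version $F_z(\Phi^t)$.
The first lemma says that noise adds between $0$ and $1$ to the expected contribution of each block.

\begin{lemma}
\label{lem:bias}
Let $X$ be the average of $n\ge1$ independent Bernoulli variables with arbitrary success probabilities, and let $p=EX$.
Then
\[
\sigma(p)\le E\sigma(X)\le\sigma(p)+\frac1n.
\]
\end{lemma}

The second lemma says that, without noise, every wrong labeling loses at least $\delta(m-1)$.

\begin{lemma}
\label{lem:gap}
For every wrong labeling $z$ and every $t$,
\[
F_z(\Phi^t)\le F_c(\Phi^t)-\delta(m-1).
\]
\end{lemma}

Condition~\eqref{eq:size} states that this loss exceeds the largest possible number of blocks.
The true labels therefore win in expectation in every layer, and the law of large numbers finishes the proof.

\begin{remark}
It matters that Lemma~\ref{lem:bias} allows unequal probabilities.
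A block of a wrong labeling can mix several true blocks, so its edge count is in general not binomial, although it is treated as binomial in the proof of Lemma 3 of \citet{han}.
\end{remark}

\section{Numerical illustration}
\label{sec:num}

For $K=2$, condition~\eqref{eq:size} reads $m>1+3/\delta$.
Table~\ref{tab:size} gives the resulting number of nodes for two equal classes.
The theorem of \citet{han} has no explicit threshold, but they report sufficient sizes for $K=2$ from a separate enumeration of cases.
Our closed formula is comparable to those values for larger $\delta$ and more conservative for small $\delta$.
We do not claim that it is sharp.

\begin{table}[ht]
\centering
\caption{Numbers of nodes sufficient for consistency with two classes. The last row is the range in Table 1 of \citet{han} as $C_0$ decreases from $0.3$ to $0.05$.}
\label{tab:size}
\medskip
\begin{tabular}{|l|cccc|}
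\hline
$\delta$ & 0.165 & 0.091 & 0.040 & 0.010\\
\hline
Condition~\eqref{eq:size}, any $C_0\ge0$ & 40 & 68 & 154 & 604\\
Reported enumeration & 42--184 & 44--234 & 46--314 & 66--330\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Consistency of the MLE with a growing number of layers comes down to one comparison: overfitting gains at most one unit per block in expectation, while confusing two nodes loses at least $\delta(m-1)$.
Both bounds hold at every network size, so the only limit in the proof is $T\to\infty$.

The simulations of \citet{han} indicate that the MLE can fail when both the network and $\delta$ are small.
It would be interesting to find the smallest sufficient class size as a function of $K$ and $\delta$.
That question is likely to require the cancellation between the biases of nearby labelings, which the consistency theorem itself does not need.

\appendix

\section{Proof of Theorem \ref{thm:main}}
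\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
The lower bound is Jensen's inequality.
If $p\in\{0,1\}$, then $X=p$ almost surely and the upper bound is trivial.
Otherwise, $\log u\le u-1$ gives
\begin{align*}
\sigma(X)-X\log p-(1-X)\log(1-p)
&=X\log\frac Xp+(1-X)\log\frac{1-X}{1-p}\\
&\le\frac{X^2}{p}+\frac{(1-X)^2}{1-p}-1
=\frac{(X-p)^2}{p(1-p)}.
\end{align*}
Taking expectations, $E\sigma(X)-\sigma(p)\le\Var(X)/(p(1-p))$.
If the success probabilities are $p_1,\dots,p_n$, then concavity of $u(1-u)$ gives
\[
\Var(X)=\frac1{n^2}\sum_{s=1}^np_s(1-p_s)\le\frac{p(1-p)}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
There are nodes $i,j$ with $z_i=z_j$ and $c_i\ne c_j$.
Otherwise $c=\tau\circ z$ for some map $\tau$ from $\{1,\dots,K\}$ to itself.
As $c$ takes all $K$ values, $\tau$ would be a permutation and $z$ would be correct.

Omit the index $t$, and form $\Psi$ from $\Phi$ by averaging the rows of $i$ and $j$:
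\[
\Psi_{iv}=\Psi_{jv}=\tfrac12(\Phi_{iv}+\Phi_{jv})\quad\text{for }v\notin\{i,j\},
\]
with all other pairs unchanged.
The pairs $\{i,v\}$ and $\{j,v\}$ lie in the same block of $z$, so no block total changes.
By Jensen's inequality within each block,
\[
F_z(\Phi)=F_z(\Psi)\le\sum_e\sigma(\Psi_e)
=\sum_e\sigma(\Phi_e)-\sum_{v\notin\{i,j\}}J(\Phi_{iv},\Phi_{jv}).
\]
The first sum on the right equals $F_c(\Phi)$, because $\Phi$ is constant on the blocks of $c$.
The terms of the second sum are nonnegative.
Choose a true class $a$ with $J(P_{c_ia},P_{c_ja})\ge\delta$.
It contains at most one of $i$ and $j$, so it supplies at least $m-1$ terms, each at least $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\gamma=\delta(m-1)-K(K+1)/2$, which is positive by~\eqref{eq:size}, and fix a wrong labeling $z$.
Apply the upper bound of Lemma~\ref{lem:bias} to each block of $z$, then Lemma~\ref{lem:gap}, then the lower bound of Lemma~\ref{lem:bias} to each block of $c$.
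For every $t$ this gives
\[
Ef^t(z)\;\le\;F_z(\Phi^t)+\frac{K(K+1)}2\;\le\;F_c(\Phi^t)-\gamma\;\le\;Ef^t(c)-\gamma.
\]
Thus the variables $Y_t=f^t(c)-f^t(z)$ satisfy $EY_t\ge\gamma$.
They are independent, and $|Y_t|\le\binom N2\log2$.
By the strong law for independent, uniformly bounded variables, $T^{-1}\sum_{t=1}^T(Y_t-EY_t)\to0$ almost surely.
Hence, almost surely, $\sum_{t=1}^TY_t>0$ for all large $T$, and then $z$ is not an MLE.
There are only finitely many wrong labelings, so the theorem follows.
\end{proof}

\end{document}
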